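\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title[Optimal expected utility of dividend payments]{Optimal expected utility of dividend payments for general utilities and reinsurance contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize the expected discounted utility of dividends paid until ruin in a diffusion model. The utility is nondecreasing, right-continuous and of sublinear growth; it need not be concave or smooth. The insurer selects its drift and volatility from a compact arbitrage-free set in which no riskless choice is mean--variance optimal. We express the value function and an optimal strategy through one scalar first-order equation. For proportional reinsurance and power utility this removes the parameter restrictions of Liang and Palmowski, and shows that their value function is strictly too large and their threshold strictly too small. For utilities that vanish at zero and have no satiation level, we find the loading at which proportional reinsurance is abandoned. We also prove that, at a fixed reserve in the reinsurance region, a small increase of the loading from its cheap level increases the proportion ceded. Finally, for utilities vanishing at zero, we prove monotonicity of the optimal contract in risk aversion and volatility, and we identify the value function under Parisian ruin.
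\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The dividend problem asks how an insurer should release its reserve when every payment brings ruin closer. For a Brownian reserve and risk-neutral shareholders it was solved by Jeanblanc and Shiryaev \cite{JS} and Asmussen and Taksar \cite{AT}. Control of the risk was added by Radner and Shepp \cite{RS} for a finite list of drift--volatility pairs, by H{\o}jgaard and Taksar \cite{HT} and Taksar and Zhou \cite{TZ} for proportional reinsurance, and by Asmussen et al.\ \cite{AHT} for excess-of-loss reinsurance. Hubalek and Schachermayer \cite{HS} studied the power utility of the dividend rate,
\begin{equation}\label{crra}
u(c)=c^p/p,\qquad 0<p<1,
\end{equation}
without reinsurance. Liang and Palmowski \cite{LP} combined \eqref{crra} with proportional reinsurance, under restrictions on the parameters. They left open other utilities, penalties at ruin, investment and Parisian ruin.

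Cheap proportional reinsurance is equivalent to a consumption problem with a cap on the risky position. Constraints of this kind were studied by Zariphopoulou \cite{Z} and Vila and Zariphopoulou \cite{VZ}. The closest later results known to us are those of Tian and Zhu \cite{TZ1,TZ2}. They obtain a smooth value function and a single threshold for power utility, and then for smooth, strictly concave Inada utilities, under a Merton-type lower bound on the discount rate. Their model does not contain non-cheap reinsurance, where ceding all the risk no longer prevents ruin.

We consider the following problem. Let $K\subset\R\times[0,\infty)$ be the set of drift--volatility pairs produced by the available contracts. A strategy $\pi$ consists of a filtered probability space with a Brownian motion $Z$ and progressively measurable processes $(\mu_t,\sigma_t)\in K$ and $c_t\ge0$, with $c$ locally integrable. The reserve, the ruin time and the value function are
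\begin{gather*}
dX_t=(\mu_t-c_t)\,dt+\sigma_t\,dZ_t,\quad X_0=x\ge0,\qquad \tau=\inf\{t\ge0:X_t<0\},\\
V(x)=\sup_\pi\E_x\int_0^\tau e^{-\beta t}u(c_t)\,dt,\qquad\beta>0.
\end{gather*}
The model of \cite{LP} corresponds to
\begin{equation}\label{prop}
K=\{((\theta-\eta q)a,\ b(1-q)):0\le q\le1\}.
\end{equation}
Here $a,b>0$ describe the claims, $q$ is the proportion ceded, and $\eta\ge\theta>0$ are the loadings of the reinsurer and the insurer.

Our main result, Theorem \ref{main}, gives $V$ and an optimal strategy under Assumptions \ref{aK} and \ref{au} below. These require neither concavity nor smoothness of $u$, nor convexity of $K$, nor any bound on $\beta$. They cover \eqref{prop} for all $\eta\ge\theta$, excess-of-loss contracts, bounded investment at zero interest, and penalties at ruin. We use the classical substitution $V'=e^{-\xi}$ of \cite{HT,LP}; see also Karatzas et al.\ \cite{KLSS}. In those papers a change of variable linearizes the equation where the control is unconstrained. We keep it on the whole half-line. The resulting equation is nonlinear, but it is of first order and has exactly one global solution.

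For \eqref{prop}, and utilities with $u(0)=0$ that are not eventually constant, Theorem \ref{threshold} gives the exact loading at which reinsurance stops. Theorem \ref{wrong} shows that the formulas in the two main theorems of \cite{LP} are incorrect for every parameter set that those theorems allow, although the threshold form of the strategy is right. (We always refer to the arXiv version of \cite{LP}.) For the utilities of Theorem \ref{threshold}, Theorem \ref{giffen} shows that the threshold rises by an amount of order $(\eta-\theta)\ln\frac1{\eta-\theta}$ when $\eta$ moves slightly above $\theta$.

Section \ref{sHJB} contains the assumptions and two lemmas, and Section \ref{sV} the general solution. Sections \ref{sN} and \ref{sC} treat proportional reinsurance. Sections \ref{sS} and \ref{sP} deal with sensitivity and Parisian ruin, for general $K$ and $u(0)=0$.

\section{HJB equation}\label{sHJB}

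The Hamilton--Jacobi--Bellman (HJB) equation of our problem is
\begin{equation}\label{HJB}
\max_{(\mu,\sigma)\in K}\Big\{\mu v'+\frac12\sigma^2v''\Big\}+\max_{c\ge0}\{u(c)-cv'\}=\beta v\quad\text{on }(0,\infty),\qquad v(0)=0.
\end{equation}
For $r>0$ put
\[
H(r)=\max_{(\mu,\sigma)\in K}\Big\{\mu-\frac12\sigma^2r\Big\}.
\]
The next two assumptions are in force throughout.

\begin{assumption}\label{aK}
$K$ is nonempty and compact, $\mu\le\Lambda\sigma$ on $K$ for some $\Lambda>0$, and $H$ is strictly decreasing.
\end{assumption}

\begin{assumption}\label{au}
$u:[0,\infty)\to[-\infty,\infty)$ is nondecreasing and right-continuous, $u(\infty)>0$, and $u(c)/c\to0$ as $c\to\infty$. If $(0,0)\in K$, then $u(0)\le0$.
\end{assumption}

We call $K$ \emph{cheap} if $(0,0)\in K$ and \emph{non-cheap} otherwise.

\begin{remark}
The bound $\mu\le\Lambda\sigma$ excludes arbitrage. The function $H$ is strictly decreasing exactly when no pair with $\sigma=0$ attains the maximum for any $r>0$. Assumption \ref{aK} holds for \eqref{prop} and for every compact $K$ on which $\sigma>0$. It also holds for excess-of-loss reinsurance of a square-integrable claim $Y>0$, where
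\[
\mu=\eta\,\E(Y\wedge k)-(\eta-\theta)\E Y,\qquad\sigma^2=\E(Y\wedge k)^2,\qquad k\in[0,\infty].
\]
It is preserved if a position $y\in[0,L]$ in an independent risky asset is allowed, which turns $(\mu,\sigma^2)$ into $(\mu+y\mu_S,\sigma^2+y^2\sigma_S^2)$ with $\sigma_S>0$.
\end{remark}

\begin{remark}
Since $X$ is continuous, a Gerber--Shiu penalty reduces to a term $Pe^{-\beta\tau}$ with constant $P$. It is included, for $\beta P<u(\infty)$, by replacing $u$ with $u-\beta P$ and adding $P$ to the value. The last condition in Assumption \ref{au} costs no generality. If $K$ is cheap and $u(0)>0$, the insurer can rest at zero forever, so $V$ equals $u(0)/\beta$ plus the value for the utility $u-u(0)$.
\end{remark}

Integration by parts gives $\E_x\int_0^\tau e^{-\beta t}c_t\,dt\le x+\max_K|\mu|/\beta$. As $u^+$ grows at most linearly, the positive part of the reward is integrable, and $V$ is well defined.

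\begin{lemma}\label{verif}
If $v\in C[0,\infty)\cap C^2(0,\infty)$ is an increasing concave solution of \eqref{HJB}, then $V\le v$.
\end{lemma}

\begin{proof}
Let $k\ge0$. If $X+k>0$ on $[s,t]$, then It\^o's formula and \eqref{HJB} give
\begin{equation}\label{ito}
e^{-\beta t}v(X_t+k)+\int_s^te^{-\beta r}u(c_r)\,dr\le e^{-\beta s}v(X_s+k)+\int_s^te^{-\beta r}v'(X_r+k)\sigma_r\,dZ_r.
\end{equation}
Equality holds if the strategy attains both maxima in \eqref{HJB} at $X_r+k$. Take $s=0$ and $k>0$. Up to $\tau$ the stochastic integral is an $L^2$-bounded martingale. Since $v\ge0$, the expected reward is at most $v(x+k)$. Let $k\downarrow0$.
\end{proof}

Put $\mu_{\max}=\max_K\mu$ and $\mu_0=\sup\{\mu:(\mu,0)\in K\}\in[-\infty,0]$. By compactness, $H$ is a convex decreasing bijection of $(0,\infty)$ onto $(\mu_0,\mu_{\max})$. Its inverse is convex, so $T=1/H^{-1}$ is an increasing, locally Lipschitz bijection of $(\mu_0,\mu_{\max})$ onto $(0,\infty)$. In the cheap case $\mu_0=0$ and we set $T(0)=0$. The function
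\[
F(z)=z+\beta T(z)
\]
has a unique zero $m_-$ and maps $[m_-,\mu_{\max})$ homeomorphically onto $[0,\infty)$. In the non-cheap case $T(m_-)>0$.

For $\xi\in\R$ put
\[
G(\xi)=\max_{c\ge0}\{e^\xi u(c)-c\},
\]
and let $C(\xi)$ be the largest maximizer. It exists because $u$ is upper semicontinuous and sublinear, and it is nondecreasing and right-continuous in $\xi$. As a function of $e^\xi$, $G$ is convex with subgradient $u(C)$. Hence $G$ is locally Lipschitz and $G'=G+C$ a.e. The function $e^{-\xi}G(\xi)$ is nondecreasing, with limits $u(0)$ at $-\infty$ and $u(\infty)$ at $+\infty$. In particular,
\begin{equation}\label{Gint}
G(\xi)=\int_{-\infty}^\xi e^{\xi-s}C(s)\,ds\qquad\text{if }u(0)=0.
\end{equation}
We will reduce \eqref{HJB} to
\begin{equation}\label{ode}
m'(\xi)=F(m(\xi))-C(\xi).
\end{equation}
Solutions are understood to be locally absolutely continuous and to satisfy \eqref{ode} a.e.

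\begin{lemma}\label{comp}
Let $m_1,m_2$ be bounded solutions of \eqref{ode} on $[\xi_1,\infty)$ for the data $(H_1,C_1)$ and $(H_2,C_2)$. If $H_1\le H_2+\varepsilon$ for some $\varepsilon\ge0$, and $C_1\le C_2$ on $[\xi_1,\infty)$, then $m_1\le m_2+\varepsilon$ there.
\end{lemma}

\begin{proof}
Where $\Delta=m_1-m_2>\varepsilon$, the condition on $H_1,H_2$ gives $T_1(m_1)\ge T_2(m_2)$, and so $\Delta'\ge\Delta$. If $\Delta$ exceeded $\varepsilon$ at one point, it would grow exponentially from that point on.
\end{proof}

\section{The value function and the optimal strategy}\label{sV}

\begin{prop}\label{exist}
Equation \eqref{ode} has exactly one solution $m:\R\to[m_-,\mu_{\max})$. It is nondecreasing, and $F(m)\ge C$ everywhere. If $C$ is unbounded, then $F(m)>C$ wherever $T(m)>0$.
\end{prop}

\begin{proof}
Uniqueness follows from Lemma \ref{comp}. For $N\in\mathbb N$ set $m_N=F^{-1}(C(N))$ on $[N,\infty)$ and continue it to the left as a Carath\'eodory solution of \eqref{ode}. This is possible within $[m_-,F^{-1}(C(N))]$: since $0\le C\le C(N)$ on $(-\infty,N]$, the backward vector field does not point outwards at either end of this interval. Thus $m_N$ solves \eqref{ode} with $C(\cdot\wedge N)$ in place of $C$.

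By Lemma \ref{comp}, $m_N$ is nondecreasing in $N$. Comparison with its translates shows that it is nondecreasing in $\xi$. Integrating the equation over $[\xi,\xi+1]$, we find
\[
F(m_N(\xi))\le\int_\xi^{\xi+1}F(m_N(s))\,ds\le C(\xi+1)+\mu_{\max}-m_-.
\]
So the $m_N$ stay locally uniformly away from $\mu_{\max}$. Their limit $m$ is nondecreasing and solves \eqref{ode}, by dominated convergence in the integrated equation. We have $F(m)\ge C$ a.e., and hence everywhere by right-continuity.

Suppose that $F(m(\xi_1))=C(\xi_1)$ and $T(m(\xi_1))>0$. Then $0\le m'\le F(m)-F(m(\xi_1))$ a.e.\ on $[\xi_1,\infty)$. By Gronwall's lemma $m$ is constant there, so $C\le F(m)$ is bounded.
\end{proof}

The construction is also a numerical scheme. On $(-\infty,N]$ we have $(m-m_N)'\ge m-m_N$, which gives $0\le m(\xi)-m_N(\xi)\le(\mu_{\max}-m_-)e^{\xi-N}$.

With this solution $m$, define
\begin{equation}\label{defs}
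h=T(m),\qquad w=m+G,\qquad\xi_0=\inf\{\xi:w(\xi)>0\},\qquad g(\xi)=\int_{\xi_0}^{\xi\vee\xi_0}h(s)\,ds.
\end{equation}
If $\xi_0=-\infty$, values at $\xi_0$ are understood as limits.

\begin{prop}\label{cand}
We have $\xi_0<\infty$ and $w(\xi_0)=0$, and $\xi_0$ is finite in the non-cheap case. The function $g$ is a $C^1$ diffeomorphism of $(\xi_0,\infty)$ onto $(0,\infty)$. The formulas $v(0)=0$ and $v(g(\xi))=e^{-\xi}w(\xi)/\beta$, $\xi>\xi_0$, define a solution $v\in C[0,\infty)\cap C^2(0,\infty)$ of \eqref{HJB}, and
\begin{equation}\label{der}
v'(g(\xi))=e^{-\xi},\qquad v''(g(\xi))=-e^{-\xi}/h(\xi).
\end{equation}
\end{prop}

\begin{proof}
From \eqref{ode} and $G'=G+C$ we get
\begin{equation}\label{wode}
w'=w+\beta h.
\end{equation}
Thus $W=e^{-\xi}w/\beta$ is $C^1$, with $W'=e^{-\xi}h\ge0$. Since $m$ is bounded, $W(\infty)=u(\infty)/\beta>0$, and so $\xi_0<\infty$.

We claim that $W(\xi_0)=0$. This is clear if $\xi_0$ is finite. In the non-cheap case $h\ge T(m_-)>0$, so $W(-\infty)=-\infty$ and $\xi_0$ is finite. Suppose that $K$ is cheap and $\xi_0=-\infty$. Then $W>0$, so $W'$ is integrable at $-\infty$. Assumption \ref{aK} gives $H(r)\le\Lambda^2/(2r)$, whence $0\le e^{-\xi}m\le\Lambda^2W'/2$. Therefore $e^{-\xi}m\to0$ along a sequence $\xi\to-\infty$, and $0\le\beta W(-\infty)=u(0)\le0$. This proves the claim, and $w(\xi_0)=0$ follows.

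As $h$ is nondecreasing and $W>W(\xi_0)$ on $(\xi_0,\infty)$, we have $h>0$ there. Moreover $g(\xi)\le e^\xi W(\xi)<\infty$ for $\xi>\xi_0$, and $g(\infty)=\infty$. This proves the assertion about $g$. Now \eqref{der} follows from $W'/g'=e^{-\xi}$. At $x=g(\xi)$ the left side of \eqref{HJB} equals $e^{-\xi}(H(1/h)+G)=e^{-\xi}w=\beta v$.
\end{proof}

For $x=g(\xi)>0$ let $c^*(x)=C(\xi)$, and let $(\mu^*(x),\sigma^*(x))$ be the maximizer in $H(1/h(\xi))$ with the largest volatility. We can now state the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{aK} and \ref{au}, $V$ is the function $v$ of Proposition \ref{cand}. For $x>0$,
\begin{equation}\label{formula}
V(x)=\min_{\xi\in\R}\ e^{-\xi}\Big\{x+\frac1\beta\int_{-\infty}^\xi\big(m(s)+G(s)\big)^+ds\Big\}.
\end{equation}
It is strictly increasing, strictly concave and $C^2$ on $(0,\infty)$, and $-V''/V'$ is nonincreasing. The functions $c^*$ and $\sigma^*$ are nondecreasing, and $\sigma^*>0$. It is optimal to use the feedback $(\mu^*,\sigma^*,c^*)(X_t)$ until $X$ hits zero, and then to use any fixed pair with $\sigma>0$ and pay nothing.
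\end{theorem}

\begin{proof}
The shape of $v$ follows from \eqref{der} and the monotonicity of $h$. Integrating \eqref{wode} gives
\begin{equation}\label{gw}
\beta g(\xi)=w^+(\xi)-\int_{-\infty}^\xi w^+(s)\,ds,\qquad\xi\in\R.
\end{equation}
The expression minimized in \eqref{formula} therefore has derivative $e^{-\xi}(g(\xi)-x)$. Its minimum is attained where $g(\xi)=x$, and equals $v(x)$.

If $(\mu_i,\sigma_i)$ attains $H(r_i)$, $i=1,2$, then adding the two optimality inequalities gives $(r_1-r_2)(\sigma_2^2-\sigma_1^2)\ge0$. Hence $\sigma^*$ is nondecreasing. It is positive by Assumption \ref{aK}. The function $c^*$ is nondecreasing because $C$ is, and $\mu^*=m+(\sigma^*)^2/(2h)$ is Borel.

We use the following known result. Suppose that, on an open interval, the drift of a one-dimensional SDE is Borel and locally bounded, and the diffusion coefficient is locally of bounded variation and locally bounded below by a positive constant. Then there is a unique strong solution up to the exit time. (Combine weak existence \cite[Section 5.5]{KS}, Nakao's pathwise uniqueness \cite{N} and the Yamada--Watanabe theorem.) This applies to our feedback on $(0,\infty)$.

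Let $N_t=\int_0^t\sigma^*(X_s)\,dZ_s$, stopped at the exit time. Then $0\le X_t\le x+\mu_{\max}t+N_t$, and the coefficients are bounded on bounded sets. So $X$ can leave $(0,\infty)$ only by hitting zero. Ruin then follows at once, so the exit time is $\tau$.

Let $\tau_n=n\wedge\inf\{t:X_t\le1/n\}$. Equality in \eqref{ito} yields
\[
v(x)=\E_x\int_0^{\tau_n}e^{-\beta t}u(c^*(X_t))\,dt+\E_x\,e^{-\beta\tau_n}v(X_{\tau_n}).
\]
By Doob's inequality, $U=\sup_te^{-\beta t/2}(1+t+|N_t|)$ is integrable. By concavity, $0\le e^{-\beta t}v(X_t)\le kUe^{-\beta t/2}$ for $t\le\tau$ and some constant $k$. Since $v(0)=0$, the last expectation tends to zero by dominated convergence. Monotone convergence, applied to $u^+$ and $u^-$, shows that the strategy earns $v(x)$. For $x=0$ it earns $0$. Lemma \ref{verif} completes the proof.
\end{proof}

\section{Non-cheap reinsurance}\label{sN}

In this section and the next, $K$ is given by \eqref{prop} and we add the following condition.

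\begin{assumption}\label{a3}
$u(0)=0$, and $u$ is not constant on any half-line.
\end{assumption}

Then $C$ is unbounded, since $C\le k$ would give $u(c)-ce^{-\xi}\le u(k)$ for all $c$ and $\xi$. By Proposition \ref{exist}, $m(\infty)=\theta a$ and $m$ is strictly increasing where $h>0$. Our main interest here is $\eta>\theta$, but we allow $\eta=\theta$ for later use. Write
\begin{gather*}
\delta=(\eta-\theta)a,\qquad\kappa=\frac{\eta^2a^2}{2b^2},\qquad\alpha=1+\frac\beta\kappa,\qquad\gamma=\frac{2\beta b^2}{a^2},\\
h^*=\frac{b^2}{\eta a},\qquad m^*=\Big(\theta-\frac\eta2\Big)a.
\end{gather*}
Maximizing over $q$, we obtain
\begin{equation}\label{Tprop}
T(z)=\begin{cases}(z+\delta)/\kappa,&z\le m^*,\\ b^2/(2(\theta a-z)),&z\ge m^*,\end{cases}
\qquad q(g(\xi))=\Big(1-\frac{h(\xi)}{h^*}\Big)^+,
\end{equation}
where $q(x)$ is the optimal proportion ceded. A superscript $\circ$ will mark the problem without reinsurance, $K^\circ=\{(\theta a,b)\}$. Define
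\[
\eta_c=-\frac{b^2}{a}\,\frac{(V^\circ)''(0+)}{(V^\circ)'(0+)}.
\]

\begin{theorem}\label{threshold}
Under Assumptions \ref{au} and \ref{a3}, $2\theta\le\eta_c\le\theta+\sqrt{\theta^2+\gamma}$.
\begin{enumerate}
\item[(i)] If $\eta\ge\eta_c$, then $q\equiv0$ and $V=V^\circ$.
\item[(ii)] If $\theta\le\eta<\eta_c$, the equation $m^\circ(\xi^*)=m^*$ has a unique root, and $x^*=g(\xi^*)>0$. On $[x^*,\infty)$, $q=0$ and $V$ is a translate of $V^\circ$. On $(0,x^*)$, $q$ is strictly decreasing with values in $(0,1)$, and $V$ and $q$ are determined by $m=\kappa h-\delta$ and
\begin{equation}\label{hform}
h(\xi)=h^*e^{\alpha(\xi-\xi^*)}+\frac1\kappa\int_\xi^{\xi^*}e^{\alpha(\xi-s)}(\delta+C(s))\,ds,\qquad\xi\le\xi^*.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{der}, $m^\circ(\xi_0^\circ)=(\theta-\eta_c/2)a$. This number equals $-G(\xi_0^\circ)\le0$, so $\eta_c\ge2\theta$. The inequality $F^\circ(m^\circ(\xi_0^\circ))\ge0$ reads $\eta_c^2-2\theta\eta_c\le\gamma$, which is the upper bound.

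The functions $T$ and $T^\circ$ agree on $[m^*,\theta a)$. By Lemma \ref{comp}, $m=m^\circ$ on any half-line on which $m^\circ\ge m^*$. If $\eta\ge\eta_c$, then $[\xi_0^\circ,\infty)$ is such a half-line. Hence $\xi_0=\xi_0^\circ$, and (i) follows.

If $\eta<\eta_c$, then $m^\circ(\xi_0^\circ)<m^*<m^\circ(\infty)$. So $\xi^*$ exists, is unique and exceeds $\xi_0^\circ$. On $[\xi^*,\infty)$ we have $m=m^\circ$ and $w=w^\circ>0$. Thus $\xi^*>\xi_0$, and $g-g^\circ$ is constant on this half-line. For $\xi\le\xi^*$, equation \eqref{ode} becomes
\begin{equation}\label{lin}
\kappa h'=(\kappa+\beta)h-\delta-C,\qquad h(\xi^*)=h^*,
\end{equation}
whose solution is \eqref{hform}. The statements about $q$ follow from \eqref{Tprop}.
\end{proof}

For the rest of this section $u$ is the power utility \eqref{crra}, so that $C=e^{\xi/(1-p)}$ and $G=\frac{1-p}pC$. For $\xi\le\xi^*$, formula \eqref{hform} becomes
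\begin{equation}\label{ABD}
h(\xi)=Ae^{\alpha\xi}+Be^{\xi/(1-p)}+D,\qquad B=\frac{1-p}{\kappa(\alpha(1-p)-1)},\quad D=\frac\delta{\alpha\kappa},
\end{equation}
with $A$ fixed by $h(\xi^*)=h^*$. If $\alpha(1-p)=1$, the middle term is replaced by $-\xi e^{\alpha\xi}/\kappa$.

Theorems 7 and 11 of \cite{LP} assume
\begin{equation}\label{LPass}
\alpha(1-p)>1,\qquad(2-\alpha(1-p))\eta<2\theta;
\end{equation}
for $\eta=\theta$ the second condition follows from the first. Their formulas are \eqref{ABD} with $A=0$. More precisely, put
\[
\bar h=Be^{\xi/(1-p)}+D,\qquad\bar m=\kappa\bar h-\delta,
\]
and build $\bar w,\bar\xi_0,\bar g,\bar V$ from $\bar h,\bar m$ as in \eqref{defs} and Proposition \ref{cand}. Those theorems assert that the threshold is $\bar x=\bar g(\bar h^{-1}(h^*))$ and that $V=\bar V$ on $(0,\bar x]$. The argument for $A=0$ lets $\xi\to\infty$ in \eqref{ABD}, which holds only for $\xi\le\xi^*$. For $\eta=\theta$, the corresponding constant is retained in \cite[Proposition 5]{TZ1}.

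\begin{prop}\label{neg}
If $\eta\ge\theta$ and $\alpha(1-p)>1$, then $m<\bar m$ on $\R$. If also $\eta<\eta_c$, then $A<0$.
\end{prop}

\begin{proof}
By \eqref{Tprop}, $\Gamma(z)=T(z)-(z+\delta)/\kappa$ vanishes for $z\le m^*$ and is positive for $z>m^*$. The function $\bar h$ solves the differential equation in \eqref{lin} on $\R$. So $\Delta=m-\bar m$ satisfies $\Delta'=\alpha\Delta+\beta\Gamma(m)$. Also $e^{-\alpha\xi}\Delta(\xi)\to0$ as $\xi\to\infty$. Since $m(\infty)>m^*$,
\[
e^{-\alpha\xi}\Delta(\xi)=-\beta\int_\xi^\infty e^{-\alpha s}\Gamma(m(s))\,ds<0.
\]
For $\xi\le\xi^*$ the left side is $\kappa A$.
\end{proof}

\begin{theorem}\label{wrong}
Let $u$ be given by \eqref{crra}.
\begin{enumerate}
\item[(i)] For all parameter values, $\eta_c>2\theta$ and
\begin{equation}\label{etac}
\frac{\theta+\sqrt{\theta^2+(1-p^2)\gamma}}{1+p}<\eta_c<\theta+\sqrt{\theta^2+(1-p)\gamma}.
\end{equation}
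\item[(ii)] If $\eta\ge\theta$ satisfies \eqref{LPass}, then $V(x)<\bar V(x)$ for every $x>0$, and $x^*>\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\eta=\eta_c$. Then $m^*=m(\xi_0)=-\frac{1-p}pC(\xi_0)<0$, so $\eta_c>2\theta$. The inequality $F(m^*)>C(\xi_0)$ reads $\eta_c^2-2\theta\eta_c<(1-p)\gamma$, which is the upper bound.

Since $\alpha=1+\gamma/\eta^2$, the lower bound is equivalent to $(2-\alpha(1-p))\eta>2\theta$. This is clear if $\alpha(1-p)\le1$. Otherwise Proposition \ref{neg} at $\xi_0$ gives
\[
\frac{\eta a}2<\frac{p\,(\delta-\eta a/2)}{\alpha(1-p)-1}+\frac\delta\alpha.
\]
This simplifies to $\alpha(1-p)\eta a<2\delta$, which is the required inequality.

(ii) The second condition in \eqref{LPass} says that $\eta$ is below the left side of \eqref{etac}, so $\eta<\eta_c$. The pair $\bar w,\bar h$ satisfies \eqref{wode}. Hence $\bar V$ is given by \eqref{formula} with $\bar m$ in place of $m$, and the minimizer exceeds $\bar\xi_0$. Inserting this minimizer in the formula for $V$ and using $m<\bar m$ gives $V(x)<\bar V(x)$.

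The substitution $z=m(\xi)$ in \eqref{defs}, and its analogue for $\bar m$, yield
\[
x^*=\int_{m(\xi_0)}^{m^*}\frac{T(z)\,dz}{F(z)-C(m^{-1}(z))},\qquad
\bar x=\int_{\bar m(\bar\xi_0)}^{m^*}\frac{T(z)\,dz}{F(z)-C(\bar m^{-1}(z))}.
\]
Both denominators are positive, and the second interval is nondegenerate by \eqref{LPass}. From $w<\bar w$ we get $\xi_0\ge\bar\xi_0$. Therefore $m(\xi_0)=-G(\xi_0)\le-G(\bar\xi_0)=\bar m(\bar\xi_0)$. Also $m^{-1}>\bar m^{-1}$ on the common range. So the first integral is taken over an interval at least as large, and has a strictly larger integrand.
\end{proof}

Letting $p\to1$ and $p\to0$ in (i) shows that neither bound on $\eta_c$ in Theorem \ref{threshold} can be improved. For the numerical example of \cite{LP}, with $a=0.03$, $b=0.5$, $\beta=0.1$, $\theta=0.4$ and $p=0.01$, \eqref{etac} gives $7.78<\eta_c<7.83$.

\section{Cheap reinsurance}\label{sC}

As $\eta_c\ge2\theta$, cheap reinsurance always falls under Theorem \ref{threshold}(ii). The condition $\kappa h(\xi_0)+G(\xi_0)=0$ gives $h(\xi_0)=0$, so $q$ decreases from $1$ to $0$ on $(0,x^*]$.

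In the examples of \cite{LP} the threshold is larger for cheap than for non-cheap reinsurance. Near $\eta=\theta$ the opposite is true: reinsurance is a Giffen good, meaning that demand rises with the price. For static insurance this possibility was examined by Hoy and Robson \cite{HR}.

We indicate the loading by a subscript. For $\ell\in(0,1]$ let $x_\eta(\ell)=\inf\{x>0:1-q_\eta(x)\ge\ell\}$, so that $x_\eta(1)=x^*_\eta$.

\begin{theorem}\label{giffen}
Let Assumptions \ref{au} and \ref{a3} hold and fix $\ell\in(0,1]$. As $\delta=(\eta-\theta)a\downarrow0$,
\begin{gather}
x_\eta(\ell)=x_\theta(\ell)+\frac{\delta\ln V_\eta'(0+)}{\kappa_\theta+\beta}+O(\delta),\label{exp}\\
\frac1{\alpha_\theta}\ln\frac1\delta-O(1)\le\ln V_\eta'(0+)\le\ln\frac1\delta+O(1).\label{logs}
\end{gather}
In particular, for every fixed $x\in(0,x_\theta^*]$ we have $q_\eta(x)>q_\theta(x)$ for all $\eta>\theta$ sufficiently close to $\theta$.
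\end{theorem}

\begin{proof}
Let $\eta<2\theta$ and $0\le\delta<\eta a\ell/2$. Quantities without a loading subscript refer to $\eta$. Since $m(\xi_0)\le0<m^*$, the condition $w(\xi_0)=0$ reads
\begin{equation}\label{bc}
\kappa h(\xi_0)+G(\xi_0)=\delta.
\end{equation}
So there is a unique $s_\eta\in(\xi_0,\xi^*]$ with $\kappa h(s_\eta)=\eta a\ell/2$, and $x_\eta(\ell)=g(s_\eta)$.

We first show that $s_\eta=s_\theta+O(\delta)$. Since $H_\theta-\delta\le H_\eta\le H_\theta$, Lemma \ref{comp} gives $0\le m_\theta-m_\eta\le\delta$. Moreover,
\[
m_\eta(s_\eta)=\eta a\ell/2-\delta=m_\theta(s_\theta)-\delta(1-\ell/2).
\]
Hence $|m_\theta(s_\eta)-m_\theta(s_\theta)|\le\delta$. The function $F_\theta(m_\theta)-C$ is lower semicontinuous, and it is positive at $s_\theta$ by Proposition \ref{exist}. So $m_\theta'$ is bounded below by a positive constant near $s_\theta$. As $m_\theta$ is monotone, the claim follows.

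Now let $\delta>0$, so that $-\xi_0=\ln V_\eta'(0+)$. By \eqref{lin}, $h'\le\alpha h$ on $(-\infty,\xi^*]$. Together with \eqref{bc} this gives $\eta a\ell/2\le\delta e^{\alpha(s_\eta-\xi_0)}$. Since $\alpha\le\alpha_\theta$, the lower bound in \eqref{logs} follows. Next, $F(m)\ge0$ gives $h\ge\delta/(\kappa+\beta)$. By \eqref{wode},
\[
\frac{\delta\,(e^{-\xi_0}-e^{-s_\eta})}{\kappa+\beta}\le\int_{\xi_0}^{s_\eta}e^{-s}h(s)\,ds=\frac{e^{-s_\eta}w(s_\eta)}\beta=O(1),
\]
which is the upper bound.

Integrating \eqref{lin} over $(\xi_0,s_\eta)$, we obtain
\[
(\kappa+\beta)x_\eta(\ell)=\frac{\eta a\ell}2+\int_{-\infty}^{s_\eta}C(s)\,ds+\delta(s_\eta-\xi_0)-\Big[\kappa h(\xi_0)+\int_{-\infty}^{\xi_0}C(s)\,ds\Big].
\]
By \eqref{Gint} and \eqref{bc}, the bracket lies in $[0,\delta]$. For $\eta=\theta$ the same identity holds with only the first two terms on the right. Subtract the two identities and use $s_\eta=s_\theta+O(\delta)$, $\kappa=\kappa_\theta+O(\delta)$ and \eqref{logs}. This gives \eqref{exp}.

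For the last assertion take $\ell=1-q_\theta(x)$. Then $x=x_\theta(\ell)<x_\eta(\ell)$ for small $\delta>0$, so $1-q_\eta(x)<\ell$.
\end{proof}

\section{Sensitivity to the parameters}\label{sS}

The computations in \cite{LP} suggest that more reinsurance is bought when risk aversion or volatility grows. We prove both statements at every level of the reserve and for general $K$. For utility of terminal wealth in a complete market, a comparison like (i) below is due to Xia \cite{X}.

\begin{theorem}\label{sens}
Let $(K_1,u_1)$ and $(K_2,u_2)$ satisfy Assumptions \ref{aK} and \ref{au}, with $u_1(0)=u_2(0)=0$.
\begin{enumerate}
\item[(i)] If $K_1=K_2$ and $u_1=\phi\circ u_2$ with $\phi$ concave and nondecreasing, then $-V_1''/V_1'\ge-V_2''/V_2'$ and $\sigma_1^*\le\sigma_2^*$ on $(0,\infty)$.
\item[(ii)] If $u_1=u_2$ and $K_1=\{(\mu,\rho\sigma):(\mu,\sigma)\in K_2\}$ with $\rho>1$, then $\sigma_1^*/\rho\le\sigma_2^*$ on $(0,\infty)$.
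\end{enumerate}
In particular, for \eqref{crra} and \eqref{prop}, both $q(x)$ and $x^*$ are nonincreasing in $p$ and nondecreasing in $b$, where $x^*=0$ if $\eta\ge\eta_c$.
\end{theorem}

\begin{proof}
Put $M_i=m_i\circ g_i^{-1}=H_i(-V_i''/V_i')$. In (i) we have $H_1=H_2$, and in (ii) we have $H_1(r)=H_2(\rho^2r)$. By the monotonicity of the maximizers, it suffices in both cases to prove $M_1\le M_2$.

Assume first that the sets $K_i$ are non-cheap. Then $M_i$ is locally Lipschitz on $[0,\infty)$, and \eqref{ode} gives $M_i'=\beta+(M_i-c_i^*)/T_i(M_i)$ a.e. We will show that
\begin{equation}\label{goal}
M_1(0)\le M_2(0),\qquad M_1'\le\beta+\frac{M_1-c_2^*}{T_2(M_1)}\quad\text{a.e.\ on }\{M_1>M_2\}.
\end{equation}
As $T_2$ is positive and locally Lipschitz, Gronwall's lemma then gives $(M_1-M_2)^+=0$.

(i) Suppose that $m_1(\xi_1)>m_2(\xi_2)$. We claim that
\begin{equation}\label{cross}
C_1(\xi_1+s)\ge C_2(\xi_2+s)\qquad\text{for all }s\le0.
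\end{equation}
By Lemma \ref{comp}, applied to translates, $C_1(\xi_1+t)>C_2(\xi_2+t)$ for some $t\ge0$. If \eqref{cross} fails at $s$, then
\[
k_1:=C_1(\xi_1+s)<k_2:=C_2(\xi_2+s)\le k_3:=C_2(\xi_2+t)<k_4:=C_1(\xi_1+t).
\]
Since these numbers are largest maximizers,
\begin{align*}
e^{\xi_1+s}(u_1(k_2)-u_1(k_1))&<k_2-k_1\le e^{\xi_2+s}(u_2(k_2)-u_2(k_1)),\\
e^{\xi_1+t}(u_1(k_4)-u_1(k_3))&\ge k_4-k_3>e^{\xi_2+t}(u_2(k_4)-u_2(k_3)).
\end{align*}
So the intervals $[u_2(k_1),u_2(k_2)]$ and $[u_2(k_3),u_2(k_4)]$ are nondegenerate. The chord of $\phi$ has slope less than $e^{\xi_2-\xi_1}$ over the first and greater than $e^{\xi_2-\xi_1}$ over the second. This contradicts concavity and proves \eqref{cross}.

Taking $s=0$ gives $c_1^*\ge c_2^*$ on $\{M_1>M_2\}$, which is the second part of \eqref{goal}. By \eqref{Gint}, \eqref{cross} also gives $G_1(\xi_1)\ge G_2(\xi_2)$, and so $w_1(\xi_1)>w_2(\xi_2)$. Both $w_i$ vanish at the points corresponding to $x=0$. Hence $M_1(0)\le M_2(0)$.

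(ii) Write $u=u_1=u_2$. Here $T_1=\rho^2T_2$, and $m_1\le m_2$ by Lemma \ref{comp}. Thus $V_1\le V_2$ by \eqref{formula}, and $\xi_{0,1}\ge\xi_{0,2}$. As $M_i(0)=-G(\xi_{0,i})$ and $G$ is nondecreasing, $M_1(0)\le M_2(0)$.

Suppose that $M_1>M_2$ at $x=g_1(\xi_1)=g_2(\xi_2)$. Then $\xi_1>\xi_2$, so $c_1^*\ge c_2^*$ at $x$. At this point the definition of $G$ gives
\[
e^{-\xi_1}(M_1-c_2^*)\le\beta V_1-u(c_2^*)\le\beta V_2-u(c_2^*)=e^{-\xi_2}(M_2-c_2^*)<e^{-\xi_2}(M_1-c_2^*).
\]
This forces $M_1>c_2^*$. Therefore $(M_1-c_1^*)/\rho^2\le M_1-c_2^*$, which proves \eqref{goal}.

If the sets $K_i$ are cheap, lower all drifts by $\varepsilon>0$. The new problems are non-cheap and satisfy the same hypotheses. By Lemma \ref{comp}, $0\le m_i-m_i^\varepsilon\le\varepsilon$. By \eqref{gw} and dominated convergence, $g_i^\varepsilon\to g_i$ pointwise. Hence $M_i^\varepsilon(x)\to M_i(x)$ for $x>0$, and the inequality passes to the limit.
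\end{proof}

\section{Parisian ruin}\label{sP}

Fix a delay $\zeta>0$. As in Czarna and Palmowski \cite{CP}, ruin now occurs when the reserve has been negative for an uninterrupted period of length $\zeta$. While $X<0$ no dividends may be paid, but $(\mu_t,\sigma_t)\in K$ can still be chosen freely. Let $V^\zeta$ be the value function of this problem.

For $y>0$ let $S(y)$ be the first time at which $\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dZ_s$ equals $y$, and put
\[
\psi(y)=\sup\E\big[e^{-\beta S(y)};\,S(y)<\zeta\big],
\]
where the supremum is over all $K$-valued controls on all filtered spaces. The proof below replaces the level zero by a pair of nearby levels, in the spirit of Dassios and Wu \cite{DW}.

\begin{theorem}\label{paris}
Let Assumptions \ref{aK} and \ref{au} hold, with $u(0)=0$. The limit $\lambda=\lim_{y\downarrow0}(-\ln\psi(y))/y$ exists in $(0,\infty)$ and does not depend on $u$. The equation $V'(z)=\lambda V(z)$ has a unique root $z>0$, and
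\[
V^\zeta(x)=V(x+z),\qquad x\ge0.
\]
\end{theorem}

\begin{proof}
Shift a control by a stopping time and condition on an event observed by that time. The result is again a control, so $\psi$ also bounds the corresponding conditional expectations. In particular $\psi(y+y')\le\psi(y)\psi(y')$. A constant control with $\sigma>0$ shows that $\psi>0$. Choose $k>0$ with $\mu k+\sigma^2k^2/2\le\beta$ on $K$. The exponential supermartingale then gives $\psi(y)\le e^{-ky}$. Thus $-\ln\psi$ is finite, superadditive and at least $ky$. It follows that $\lambda$ exists and equals $\inf_y(-\ln\psi(y))/y\in[k,\infty)$.

By Theorem \ref{main}, $V'/V$ decreases strictly from $\infty$ to $0$, so $z$ is well defined. Similarly, $s\mapsto V(s)/V(s+y)$ increases continuously and strictly from $0$ to $1$. So there is a unique $z_y>0$ with $V(z_y)=\psi(y)V(z_y+y)$. By the mean value theorem, $V'/V$ takes the value $-\ln\psi(y)/y$ in $(z_y,z_y+y)$. Hence $z_y\to z$ as $y\downarrow0$. It remains to prove
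\begin{equation}\label{sand}
V(x+z_y)\le V^\zeta(x)\le V(x+z_y+y).
\end{equation}

For the upper bound put $f=V(\cdot+z_y+y)$, so that $f(-y)=\psi(y)f(0)$. Fix a strategy and set $R_0=0$. Let $S_n$ be the first visit to $-y$ after $R_{n-1}$, and $R_n$ the next visit to $0$. Let $E_n$ be the event that $S_j<\infty$ and $R_j-S_j<\zeta$ for all $1\le j\le n$. Nothing is paid on $[S_n,R_n)$, and ruin occurs during this interval if its length is at least $\zeta$. Also $R_n\to\infty$ by continuity of $X$. So the expected reward is at most $\sum_{n\ge1}J_n$, where
\[
J_n=\E_x\Big[\int_{R_{n-1}}^{S_n}e^{-\beta t}u(c_t)\,dt;\,E_{n-1}\Big].
\]
Put $I_n=\E_x[e^{-\beta R_n}f(X_{R_n});E_n]$. By \eqref{ito} and the conditional bound by $\psi(y)$,
\[
I_{n-1}\ge J_n+f(-y)\,\E_x[e^{-\beta S_n};E_{n-1}]\ge J_n+I_n.
\]
Therefore $\sum J_n\le I_0=f(x)$.

For the lower bound choose a control whose value in the definition of $\psi(y)$ is $\hat\psi>0$. Let $\hat z$ solve $V(\hat z)=\hat\psi\,V(\hat z+y)$. On a product space, alternate the following two phases. In the first, use the feedback of Theorem \ref{main} evaluated at $X+\hat z$, until $X$ hits $0$. In the second, pay nothing and run an independent copy of the chosen control. If $X$ reaches $y$ in time less than $\zeta$, return to the first phase; otherwise never pay again. Ruin cannot occur before the first unsuccessful second phase.

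Repeat the previous computation with $f=V(\cdot+\hat z)$ and the levels $0,y$ in place of $-y,0$. Both inequalities become equalities, the first by the argument in the proof of Theorem \ref{main}. Moreover $I_n\le\hat\psi^nf(y)\to0$. So this strategy earns $V(x+\hat z)$. Letting $\hat\psi\to\psi(y)$ gives $\hat z\to z_y$ and proves \eqref{sand}.
\end{proof}

\section{Conclusions}

Under Assumptions \ref{aK} and \ref{au}, the problem of maximizing the utility of dividends is solved by the unique global solution of \eqref{ode}. This corrects the solution in \cite{LP} and extends it to all loadings $\eta\ge\theta$, to general utilities and contracts, to bounded investment, and to penalties at ruin. For Parisian ruin we obtained the value function and nearly optimal strategies, but no closed form for the constant $\lambda$. The reduction to \eqref{ode} relies on continuous paths and on a set $K$ that does not depend on the reserve. Models with jumps or with interest on the reserve are therefore not covered.

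\end{document}
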